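\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{\textbf{A Short Proof of the Mean Squared Error Expansion for Kernel Estimators of Spot Volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bandwidth and the kernel of a spot volatility estimator can be chosen by minimizing the two leading terms of its mean squared error. Figueroa-L\'opez and Li identified these terms under a local scaling condition on the covariance of the variance process. Their proof rests on two multivariate approximation lemmas and a separate analysis of the drift. We give a one-page proof that needs none of these. It consists of the conditional bias--variance identity, a total variation bound, and two applications of dominated convergence. The assumptions on the model are unchanged, while the kernel only needs bounded variation and a moment of half the original order. The optimality of the exponential kernel for Brownian volatility then follows by completing a square. The same device gives the optimal kernel for long-memory fractional volatility, which Figueroa-L\'opez and Li computed numerically.
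\end{abstract}

\noindent\textbf{Keywords:} spot volatility; kernel estimator; mean squared error; optimal bandwidth; optimal kernel.

\section{Introduction}

When a log price $dX_t=\mu_t\,dt+\sigma_t\,dB_t$ is recorded at high frequency, the spot variance $\sigma_\tau^2$ is commonly estimated by a kernel average of the squared returns near $\tau$. A narrow window contains few returns, while over a wide window the volatility moves. To balance the two errors one needs their sizes, constants included.

Foster and Nelson \cite{FN} analyzed this balance for rolling windows and were led to exponential weights. Fan and Wang \cite{FW} and Kristensen \cite{Kr} proved asymptotic normality for general kernels. Figueroa-L\'opez and Li \cite{FL} then obtained an expansion of the mean squared error (MSE) that treats smooth, Brownian and fractional volatilities at once. Suppose that the products of increments of $\sigma^2$ at $\tau$ have expectation close to $L(\tau)C_\gamma$, where $C_\gamma$ is homogeneous of order $\gamma$. Their main result, \cite[Theorem 3.1]{FL}, states that for sampling step $\Delta$, bandwidth $h$ and kernel $K$,
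\begin{equation}\label{eq:main}
\E\big[(\hat\sigma_\tau^2-\sigma_\tau^2)^2\big]
=2\frac{\Delta}{h}\E[\sigma_\tau^4]\int K^2
+h^\gamma L(\tau)\iint K(x)K(y)C_\gamma(x,y)\,dx\,dy
+o\Big(\frac{\Delta}{h}\Big)+o(h^\gamma).
\end{equation}
Their optimal bandwidths and kernels are derived from this formula.

The proof in \cite{FL} expands the square into a double sum, removes the drift term by term (Appendix C therein), and applies two lemmas several times. Lemma 2.2 finds the first-order error of a multivariate kernel-weighted Riemann sum, and Lemma 2.3 expands the corresponding integral. Their proofs take several pages and use conditions on $K'$ and on the pointwise decay of $K$. Later work has added jumps to the model \cite{FLN} and has proved limit theorems under leverage and noise \cite{FWu}. The Riemann sum lemma is still in use; see \cite[Lemma A.1]{BFZ}, where it is quoted from the journal version of \cite{FL}. We are not aware of an earlier simplification of the proof of \eqref{eq:main}.

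Our aim is to show that this machinery can be dropped. The point is to replace the sum by an integral \emph{before} squaring. The replacement costs $O(\Delta/h)$. After squaring, this is the order of a leading term of \eqref{eq:main}, so its coefficient has to be computed. Before squaring, it is to be compared with $\sqrt{\Delta/h}$, and the crudest bound suffices. In addition, we set the coefficients equal to zero outside the observation interval. A single bound on the increments of $\sigma^2$ then holds on the whole line, and the tails of the kernel need no separate treatment.

The tools are classical. Conditioning on the volatility path is standard in the absence of leverage \cite{Kr,FL}, and a related splitting of the error is used for the central limit theorems in \cite[Section 6]{FL}. The total variation bound is the usual one for Riemann sums \cite[Part II, Chapter 1]{PS}, and passing to the limit in a rescaled kernel integral is familiar from density estimation \cite{Pa}. What is new here is only their arrangement. No result of \cite{FL} is used.

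Section 2 sets out the model and the assumptions. Section 3 proves \eqref{eq:main} and reads off the optimal bandwidth. Section 4 treats the choice of kernel. The appendix contains two verifications, neither of which is needed for \eqref{eq:main}.

\section{The Estimator and the Assumptions}

\subsection{Framework}

Let
\[
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad 0\le t\le T,
\]
where $B$ is a Brownian motion on a filtered probability space and $\mu,\sigma$ are measurable and adapted. Put $\Delta=T/n$, $t_i=i\Delta$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. For a fixed $\tau\in(0,T)$, the estimator is
\[
\hat\sigma_\tau^2=\sum_{i=1}^nK_h(t_{i-1}-\tau)(\Delta_iX)^2,\qquad K_h(x)=\frac1hK\Big(\frac xh\Big).
\]
We write
\[
V_t=\sigma_t^2,\qquad \varepsilon=\Delta/h,\qquad \|Y\|=\E[Y^2]^{1/2}.
\]
All limits are taken as $h\to0$ and $\varepsilon\to0$, with no relation between the two rates. We may assume $h,\varepsilon\le1$, so that $\Delta\le\varepsilon\le 1$.

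We set $\mu_t=\sigma_t=0$ for $t\notin[0,T]$, and accordingly $\Delta_iX=0$ for $i\notin\{1,\dots,n\}$. This does not change the estimator. Sums without limits run over $\mathbb Z$, and integrals without limits over $\R$.

\subsection{Assumptions on the Drift and the Volatility}

The following are Assumptions 1, 2 and 4 of \cite{FL}, except that the last is required only at the point $\tau$.

\begin{assumption}\label{a:ind}
The pair $(\mu,\sigma)$ and the Brownian motion $B$ are independent.
\end{assumption}

\begin{assumption}\label{a:mom}
For some $M<\infty$, we have $\E[\mu_t^4+\sigma_t^4]\le M^2$ on $[0,T]$.
\end{assumption}

\begin{assumption}\label{a:cov}
There are $\gamma>0$, $L(\tau)\ge0$ and $C_\gamma:\R^2\to\R$, with $C_\gamma(\lambda r,\lambda s)=\lambda^\gamma C_\gamma(r,s)$ for $\lambda>0$, such that
\begin{equation}\label{eq:cov}
\E[(V_{\tau+r}-V_\tau)(V_{\tau+s}-V_\tau)]=L(\tau)C_\gamma(r,s)+o\big((r^2+s^2)^{\gamma/2}\big),\qquad r,s\to0.
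\end{equation}
\end{assumption}

Taking $s=r$ in \eqref{eq:cov}, and using $C_\gamma(r,r)=|r|^\gamma C_\gamma(\pm1,\pm1)$, we see that $|r|^{-\gamma/2}\|V_{\tau+r}-V_\tau\|$ is bounded near $r=0$. It is also bounded away from $r=0$, because $\|V_t\|\le M$ for every $t\in\R$. Hence there is a constant $c$ with
\begin{equation}\label{eq:holder}
\|V_{\tau+r}-V_\tau\|\le c\,|r|^{\gamma/2}\qquad\text{for all }r\in\R.
\end{equation}

\subsection{Conditions on the Kernel}

\begin{assumption}\label{a:ker}
The function $K:\R\to\R$ has finite (pointwise) total variation $\TV(K)$, and
\[
\int|K(x)|\,|x|^{\gamma/2}\,dx<\infty,\qquad \int K(x)\,dx=1.
\]
\end{assumption}

Such a kernel is bounded, and both $K$ and $K^2$ are integrable.

\begin{remark}\label{r:ker}
Every kernel allowed in \cite[Assumption 5]{FL} satisfies Assumption \ref{a:ker}. Indeed, it is Lipschitz on its supporting interval, with $\int|K'|<\infty$, and can jump only at the two endpoints. Thus $\TV(K)<\infty$. It also has integral one and satisfies $\int|K(x)||x|^\gamma dx<\infty$, which for a bounded function implies our moment condition.
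\end{remark}

We abbreviate
\[
Q(K)=\iint K(x)K(y)C_\gamma(x,y)\,dx\,dy.
\]
Step 3 below shows that this integral converges absolutely if $L(\tau)>0$. If $L(\tau)=0$, the product $L(\tau)Q(K)$ is read as zero.

\section{Expansion of the MSE and Bandwidth Selection}

\subsection{Expansion of the Mean Squared Error}\label{s:proof}

We derive \eqref{eq:main} from Assumptions \ref{a:ind}--\ref{a:ker} in three steps.

\subsubsection*{Step 1. An exact formula}

The points $x_i=(t_i-\tau)/h$ cut $\R$ into cells $J_i=[x_{i-1},x_i)$ of length $\varepsilon$. Let $\bar K$ be the step function equal to $K(x_{i-1})$ on $J_i$. On each cell, $|\bar K-K|$ is at most the variation of $K$ over that cell. Summing over the cells gives
\begin{equation}\label{eq:tv}
\int|\bar K-K|\le\varepsilon\,\TV(K).
\end{equation}
Define
\[
u_i=\frac1\Delta\Big(\int_{t_{i-1}}^{t_i}\mu_t\,dt\Big)^2\le\int_{t_{i-1}}^{t_i}\mu_t^2\,dt,
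\qquad
v_i=\frac1\Delta\int_{t_{i-1}}^{t_i}V_t\,dt=\frac1\varepsilon\int_{J_i}V_{\tau+hx}\,dx .
\]
By Minkowski's inequality and Assumption \ref{a:mom}, $\|u_i\|\le M\Delta$ and $\|v_i\|\le M$.

Let $\G$ be the $\sigma$-field generated by $(\mu,\sigma)$. By Assumption \ref{a:ind}, given $\G$ the integrals $\int_{t_{i-1}}^{t_i}\sigma_t\,dB_t$ are Wiener integrals over disjoint intervals. So the $\Delta_iX$ are conditionally independent and Gaussian, with squared mean $\Delta u_i$ and variance $\Delta v_i$. Therefore $(\Delta_iX)^2/\Delta$ has conditional mean $u_i+v_i$ and conditional variance $2v_i^2+4u_iv_i$. Since $\hat\sigma_\tau^2=\varepsilon\sum_iK(x_{i-1})(\Delta_iX)^2/\Delta$ and $\int K=1$,
\begin{equation}\label{eq:exact}
\|\hat\sigma_\tau^2-V_\tau\|^2
=\E\big[\operatorname{Var}(\hat\sigma_\tau^2\mid\G)\big]+\big\|\E[\hat\sigma_\tau^2\mid\G]-V_\tau\big\|^2
=\varepsilon\int\bar K^2q+\|S+R\|^2,
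\end{equation}
where $q(x)=\E[2v_i^2+4u_iv_i]$ for $x\in J_i$, and
\[
S=\int K(x)(V_{\tau+hx}-V_\tau)\,dx,\qquad
R=\int(\bar K-K)(x)\,V_{\tau+hx}\,dx+\varepsilon\sum_iK(x_{i-1})\,u_i .
\]

\subsubsection*{Step 2. The conditional variance}

Fix $x$, and let $J_i$ be the cell containing it. Every $t\in[t_{i-1},t_i]$ satisfies $|t-\tau|\le h|x|+\Delta$, so \eqref{eq:holder} gives $\|v_i-V_\tau\|\le c(h|x|+\Delta)^{\gamma/2}\to0$. Also $\E[u_iv_i]\le M^2\Delta$. Hence $q(x)\to2\E[V_\tau^2]$, and $0\le q\le6M^2$. By \eqref{eq:tv} and the boundedness of $K$, we have $\int|\bar K^2-K^2|=O(\varepsilon)$. Dominated convergence now yields
\begin{equation}\label{eq:var}
\int\bar K^2q=\int K^2q+O(\varepsilon)\longrightarrow2\,\E[\sigma_\tau^4]\int K^2 .
\end{equation}

\subsubsection*{Step 3. The conditional bias}

Put $D_h(x)=h^{-\gamma/2}(V_{\tau+hx}-V_\tau)$. By \eqref{eq:cov} and homogeneity, $\E[D_h(x)D_h(y)]\to L(\tau)C_\gamma(x,y)$ for all $x,y$. By \eqref{eq:holder}, $\E|D_h(x)D_h(y)|\le c^2|x|^{\gamma/2}|y|^{\gamma/2}$, and this bound is integrable against $|K(x)K(y)|$. Fubini's theorem and dominated convergence give
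\begin{equation}\label{eq:bias}
h^{-\gamma}\|S\|^2=\iint K(x)K(y)\,\E[D_h(x)D_h(y)]\,dx\,dy\longrightarrow L(\tau)Q(K).
\end{equation}
By Minkowski's inequality and \eqref{eq:tv}, $\|R\|\le M\varepsilon\,\TV(K)+M\Delta\int|\bar K|=O(\varepsilon)$. Consequently,
\begin{equation}\label{eq:cross}
\big|\,\|S+R\|^2-\|S\|^2\big|\le2\|S\|\,\|R\|+\|R\|^2=O(\varepsilon h^{\gamma/2}+\varepsilon^2)=o(\varepsilon).
\end{equation}

Inserting \eqref{eq:var}--\eqref{eq:cross} into \eqref{eq:exact} completes the proof of the following theorem. By Remark \ref{r:ker}, it contains \cite[Theorem 3.1]{FL}.

\begin{theorem}\label{t:main}
Let $\tau\in(0,T)$, suppose that Assumptions \ref{a:ind}--\ref{a:ker} hold, and set
\[
\MSE^a_\tau(K,h)=2\frac\Delta h\,\E[\sigma_\tau^4]\int K^2+h^\gamma L(\tau)Q(K).
\]
Then, as $h\to0$ and $\Delta/h\to0$,
\[
\E\big[(\hat\sigma_\tau^2-\sigma_\tau^2)^2\big]=\MSE^a_\tau(K,h)+o(\Delta/h)+o(h^\gamma).
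\]
\end{theorem}

\begin{remark}
The order $\gamma/2$ in Assumption \ref{a:ker} cannot be lowered. For $V_t=1+|t-\tau|^{\gamma/2}$ we have $L(\tau)=1$ and $C_\gamma(r,s)=|rs|^{\gamma/2}$, so $Q(K)$ converges absolutely only if that moment is finite.
\end{remark}

The integrated version, \cite[Corollary 3.2]{FL}, follows by bounded convergence. The details are in the appendix.

\begin{corollary}\label{c:imse}
Suppose that the assumptions of Theorem \ref{t:main} hold at every $\tau\in[a,b]\subset(0,T)$, with the same $\gamma$ and $C_\gamma$, and that the remainder in \eqref{eq:cov} is uniform in $\tau$. Then
\[
\int_a^b\E\big[(\hat\sigma_\tau^2-\sigma_\tau^2)^2\big]\,d\tau=\int_a^b\MSE^a_\tau(K,h)\,d\tau+o(\Delta/h)+o(h^\gamma).
\]
\end{corollary}

\subsection{The Optimal Bandwidth}

Here and in Section 4 we assume, as in \cite{FL}, that $\E[\sigma_\tau^4]$ and $L(\tau)$ are positive. If $Q(K)>0$, differentiation in $h$ shows that $\MSE^a_\tau(K,h)$ is minimized at
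\[
h=\left[\frac{2\Delta\,\E[\sigma_\tau^4]\int K^2}{\gamma L(\tau)Q(K)}\right]^{1/(1+\gamma)},
\]
and that the minimum is
\[
\Big(1+\frac1\gamma\Big)\Big(2\Delta\,\E[\sigma_\tau^4]\int K^2\Big)^{\gamma/(1+\gamma)}\big(\gamma L(\tau)Q(K)\big)^{1/(1+\gamma)}.
\]
This is \cite[Proposition 3.1]{FL}, and it gives the rate $n^{-\gamma/(1+\gamma)}$.

\section{Selection of the Kernel}

We now minimize $\MSE^a_\tau(K,h)$ over both arguments when
\begin{equation}\label{eq:fbm}
C_\gamma(r,s)=\tfrac12\big(|r|^\gamma+|s|^\gamma-|r-s|^\gamma\big).
\end{equation}
Assumption \ref{a:ker} is preserved by rescaling, and $\MSE^a_\tau(K,h)=\MSE^a_\tau(K_{h/h_*},h_*)$ for every $h_*>0$. We may therefore fix a convenient bandwidth $h_*$ and minimize over $K$ alone. This is a quadratic problem.

\subsection{Optimal Kernel for a Brownian Volatility}

Let $\gamma=1$, so that $C_1(r,s)=\min(|r|,|s|)1_{\{rs>0\}}$. With $h_*=(2\Delta\,\E[\sigma_\tau^4]/L(\tau))^{1/2}$,
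\[
\MSE^a_\tau(K,h_*)=h_*L(\tau)\Big(\int K^2+Q(K)\Big).
\]
As in \cite[Section 4.1]{FL}, we pass to the tails of $K$, but we do not need to reduce to symmetric kernels first. Let $U(x)=\int_x^\infty K$ for $x>0$ and $U(x)=\int_{-\infty}^xK$ for $x<0$. Put $p=U(0+)$, so that $U(0-)=1-p$.

For $r,s>0$ we have $\min(r,s)=\int_0^\infty1_{\{x<r\}}1_{\{x<s\}}\,dx$, so Fubini's theorem gives $Q(K)=\int U^2$. Since $K=-\operatorname{sgn}(x)U'$ a.e., we also have $2\int KU=p^2+(1-p)^2$. Hence
\[
\int K^2+Q(K)=\int(K-U)^2+p^2+(1-p)^2\ \ge\ \frac12 .
\]
Equality holds exactly when $p=\frac12$ and $U'=-\operatorname{sgn}(x)U$ a.e., that is, when $K(x)=\frac12e^{-|x|}$ a.e. We have proved \cite[Theorem 4.1]{FL}, over a larger class of kernels.

\begin{theorem}
Let $C_\gamma$ be given by \eqref{eq:fbm} with $\gamma=1$. Among all $h>0$ and all kernels satisfying Assumption \ref{a:ker}, $\MSE^a_\tau(K,h)$ is minimized by $K(x)=\frac12e^{-|x|}$ and $h=h_*$. The minimizing weight function $K_h$ is unique up to null sets.
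\end{theorem}

\subsection{Optimal Kernel for a Fractional Volatility}

For $1<\gamma<2$, the square can be completed in the frequency domain. This is the classical computation of a Wiener filter, used for density kernels by Watson and Leadbetter \cite{WL}; see Blu and Unser \cite{BU} for the optimal smoothing of fractional Brownian motion in white noise. We include it because it replaces the numerical optimization in \cite[Section 4.3]{FL}.

Write $w=|\omega|^{1+\gamma}$, $\kappa=\int(1-\cos\omega)\,w^{-1}d\omega$ and $\widehat K(\omega)=\int e^{i\omega x}K(x)\,dx$. By scaling, $\int(1-\cos r\omega)\,w^{-1}d\omega=\kappa|r|^\gamma$, and so
\[
C_\gamma(r,s)=\frac1{2\kappa}\int\operatorname{Re}\big[(1-e^{ir\omega})(1-e^{-is\omega})\big]\frac{d\omega}{w}.
\]
By the Cauchy--Schwarz inequality, the integral of the absolute value is at most $2\kappa|rs|^{\gamma/2}$. Fubini's theorem therefore gives $Q(K)=(2\kappa)^{-1}\int|1-\widehat K|^2w^{-1}d\omega$. Choose
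\[
h_*=\left[\frac{2\kappa\Delta\,\E[\sigma_\tau^4]}{\pi L(\tau)}\right]^{1/(1+\gamma)}.
\]
Plancherel's theorem then yields
\[
\frac{\pi h_*}{\Delta\,\E[\sigma_\tau^4]}\,\MSE^a_\tau(K,h_*)
=\int\Big(|\widehat K|^2+\frac{|1-\widehat K|^2}{w}\Big)d\omega
=\int\frac{d\omega}{1+w}+\int\frac{1+w}{w}\Big|\widehat K-\frac1{1+w}\Big|^2d\omega .
\]
The last integral vanishes exactly when $\widehat K=1/(1+w)$. The appendix checks that this defines an admissible kernel, which gives the following result.

\begin{proposition}\label{p:fbm}
Let $C_\gamma$ be given by \eqref{eq:fbm} with $1<\gamma<2$. Among all $h>0$ and all kernels satisfying Assumption \ref{a:ker}, $\MSE^a_\tau(K,h)$ is minimized by $h=h_*$ and
\[
K^*(x)=\frac1\pi\int_0^\infty\frac{\cos\omega x}{1+\omega^{1+\gamma}}\,d\omega .
\]
The minimizing weight function $K_h$ is unique up to null sets.
\end{proposition}

\appendix
\section{Remaining Proofs}

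\subsubsection*{Proof of Corollary \ref{c:imse}}

By uniformity, there is $\delta>0$ such that the remainder in \eqref{eq:cov} with $s=r$ is at most $|r|^\gamma$ in absolute value for all $|r|\le\delta$ and $\tau\in[a,b]$. Taking $r=\pm\delta$ gives $L(\tau)C_\gamma(\pm1,\pm1)\le4M^2\delta^{-\gamma}+1$. Thus \eqref{eq:holder} holds for all $\tau\in[a,b]$ with $c^2=4M^2\delta^{-\gamma}+2$.

The bounds on $q$, $h^{-\gamma}\|S\|^2$ and $\|R\|/\varepsilon$ in Section \ref{s:proof} depend only on $c$, $M$, $\gamma$ and $K$. By \eqref{eq:bias}, $\tau\mapsto L(\tau)Q(K)$ is then a bounded pointwise limit of measurable functions. It follows that
\[
\frac{\|\hat\sigma_\tau^2-\sigma_\tau^2\|^2-\MSE^a_\tau(K,h)}{\varepsilon+h^\gamma}
\]
is bounded uniformly in $\tau\in[a,b]$ and $h,\varepsilon\le1$. It tends to zero for each $\tau$ by Theorem \ref{t:main}, and hence so does its integral over $[a,b]$. \qed

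\subsubsection*{Admissibility of the kernel in Proposition \ref{p:fbm}}

The function $\phi(\omega)=(1+|\omega|^{1+\gamma})^{-1}$ is even and $C^2$, and $\phi,\phi',\phi''$ are $O(\omega^{-2})$ at infinity. Its inverse Fourier transform $K^*$ is therefore real and continuous. Moreover, $\phi$, $\phi''$, $\omega\phi$ and $(\omega\phi)'$ belong to $L^2(\R)$. By Plancherel's theorem, so do $K^*$, $x^2K^*$, the weak derivative $(K^*)'$, and $x(K^*)'$. The Cauchy--Schwarz inequality shows that $(1+|x|)K^*$ and $(K^*)'$ are integrable. Hence $K^*$ has bounded variation and a finite absolute moment of order $\gamma/2<1$. Finally, $\widehat{K^*}=\phi$ by Fourier inversion, so $\int K^*=\phi(0)=1$. \qed

\end{document}
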